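\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,parskip}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\haz}{\alpha^*}
\newcommand{\amax}{\mathfrak{a}_{\max}}
\newcommand{\oN}{\overline{N}}
\newcommand{\oM}{\overline{M}}
\newcommand{\oZ}{\overline{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}

\title{\textbf{A short proof of the elementwise error bound
for fused lasso hazard estimation}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A piecewise constant hazard can be estimated by running the fused lasso on the increments of the Breslow estimator. The theory of Rosenbaum, Beyersmann and Vogt for this method rests on one theorem, which bounds the error at every grid point. We give a short, self-contained proof of that theorem. The noise is controlled by a pathwise inequality and Markov's inequality for a sum of likelihood ratios, so that no moment or concentration inequality for martingales is needed. The estimator is controlled by comparing it with one explicit competitor, following an idea of Zhang and Chatterjee. The argument uses weaker assumptions than the original one and replaces a power of the sample size in the bound by a logarithm.
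\end{abstract}

\section{Introduction}

Step functions give a parsimonious description of hazard rates, provided that the steps can be learned from the data. \citet{RBV}, henceforth RBV, learn them by applying the fused lasso \citep{Tib} to Breslow increments in a general counting process model. Their main result, Theorem 4.1, bounds the error at each grid point. Their convergence rate and their two change point theorems are deduced from it. The purpose of this paper is to prove that result by simpler means.

The proof of RBV has a deterministic and a stochastic half. The deterministic half bounds the error of the fused lasso by the largest standardized partial sum of the noise. It follows \citet{Zhang}: one passes to an auxiliary minimization problem with prescribed boundary values, classifies the shapes of its solutions and treats each shape in turn. Shorter arguments of this kind are known. \citet[Lemma 7 of the arXiv version]{ZC} keep the auxiliary problem, but only need the derivative of its criterion when the solution is lowered on one component of a level set. \citet{Chat} and \citet{CG} combine level sets with the dual optimality conditions and obtain exact minmax formulas for the fitted values.

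These works do not supply the stochastic half. Breslow increments are dependent, and their jump sizes are random and are only assumed to have a finite number of moments. RBV therefore use the Rosenthal inequality of \citet{Wood} for point process martingales. They verify its three hypotheses, estimate the two terms in its bound and sum the resulting tail probabilities over all intervals. Exponential inequalities for counting processes offer another route; see \citet{vdG} and \citet{HRMS}, and see \citet{AGG} for related work on total variation penalized intensity estimation. In their usual form, such inequalities require deterministic control of the jump sizes, so a truncation step would have to come first.

Our main observation is that the random jump sizes need not enter any expectation. To each interval we attach two likelihood ratios. Their means are at most one, however large the jumps are. Their logarithms equal plus and minus the standardized partial sum, up to a remainder. Path by path, all these remainders are bounded by the same $O_p(1)$ variable. Markov's inequality for the sum of the likelihood ratios then settles all intervals at once. The resulting proof has the following advantages:
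\begin{enumerate}[label=(\roman*)]
\item It needs no Rosenthal or Bernstein inequality, no truncation and no optimization over an exponent. From martingale theory it takes only the fact that integrals of locally bounded predictable processes are local martingales.
\item Its deterministic half is one comparison in the original criterion. There is no auxiliary problem, dual variable or passage to a limit, and the first and last segments need no separate argument.
\item It gives more. The moment condition of RBV is weakened to boundedness in probability, and their factor $n^{2/\nu}$ becomes $\log n$.
\end{enumerate}
The tools themselves are not ours. The comparison in (ii) is a streamlined form of the level set perturbation of \citet{ZC}. The likelihood ratio martingale is classical \citep[Chapter VI]{Bre} and is the starting point of the exponential inequalities just mentioned. Sums of likelihood ratios over intervals are familiar from signal detection \citep{CW}. What we need of these tools is proved below.

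Sections \ref{sec:model} and \ref{sec:est} recall the model and the estimator, and Section \ref{sec:theory} states the results. The proof of the main theorem consists of the first subsection of Appendix \ref{app:A} together with Appendix \ref{app:B}. The rest of Appendix \ref{app:A} derives consequences.

\section{Model setting}\label{sec:model}

Let $(N_1,\ldots,N_n)$ be a multivariate counting process on $[0,\tau]$, adapted to a filtration $\{\mathcal F_t\}$. As usual, this means that the paths start at zero, that they have finitely many jumps, each of size one, and that no two components jump together \citep[Section II.4]{ABGK}. The intensity of $N_i$ is $Z_i(t,\bs\beta)\haz(t)$, where $\bs\beta$ is an unknown parameter. With $\oN=\sum_i N_i$ and $\oZ=\sum_i Z_i$, the process
\[ \oM(t)=\oN(t)-\int_0^t\oZ(s,\bs\beta)\haz(s)\,ds \]
is thus a local martingale.

The hazard $\haz$ is a fixed right-continuous step function. It has change points $\tau_1<\dots<\tau_K$ and successive values $\mathfrak a_1,\ldots,\mathfrak a_{K+1}\ge0$, the largest of which we call $\amax$. It is estimated on a window $\mathcal T=[\tau_{\min},\tau_{\max}]\subseteq[0,\tau]$ of length one whose interior contains the change points.

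The four examples of RBV all have the form
\begin{equation}\label{eq:cox}
Z_i(t,\bs b)=R_i(t)\exp(\bs b^\top\bs W_i),
\end{equation}
with an at-risk indicator $R_i(t)\in\{0,1\}$ and covariates $\bs W_i$. For right-censored survival data without and with covariates (Settings A and B), $R_i(t)$ indicates that the observed time of subject $i$ is at least $t$. For competing risks with delayed entry (Setting C), the subject must also have entered before $t$, and probabilities are conditional on study entry. For a transition in a Markov model (Setting D), $R_i(t)$ indicates that the subject is in the state of origin just before $t$. Without covariates we set $\bs W_i=\bs\beta=\hat{\bs\beta}=0$. The form \eqref{eq:cox} is used only in Section \ref{sec:settings}.

\section{Estimation strategy}\label{sec:est}

The estimator of RBV is built in three steps.

\textbf{Step 1.} Put $J(t,\bs b)=\ind(\oZ(t,\bs b)>0)$ and read $0/0$ as $0$. Given an estimator $\hat{\bs\beta}$, form the Breslow estimator
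\[ \hat A(t)=\int_0^t\frac{J(s,\hat{\bs\beta})}{\oZ(s,\hat{\bs\beta})}\,d\oN(s). \]

\textbf{Step 2.} On the grid $t_j=\tau_{\min}+j/n$, compute $Y_j=n\{\hat A(t_j)-\hat A(t_{j-1})\}$ for $1\le j\le n$. Write
\[ H(t)=\frac{nJ(t,\bs\beta)}{\oZ(t,\bs\beta)},\qquad
\hat H(t)=\frac{nJ(t,\hat{\bs\beta})}{\oZ(t,\hat{\bs\beta})},\qquad
\haz_j=\haz(t_j). \]
The definition of $\oM$ gives
\begin{equation}\label{eq:reg}
Y_j=\haz_j+u_j,\qquad u_j=\Delta_j^\alpha+\Delta_j^J+\Delta_j^\beta+\eta_j,
\end{equation}
where, with all integrals taken over $(t_{j-1},t_j]$,
\begin{align*}
\Delta_j^\alpha&=n\int\{\haz(s)-\haz_j\}\,ds, &
\Delta_j^J&=n\int\{J(s,\bs\beta)-1\}\haz(s)\,ds,\\
\Delta_j^\beta&=\int(\hat H-H)\,d\oN, &
\eta_j&=\int H\,d\oM.
\end{align*}

\textbf{Step 3.} For $\lambda>0$, let $\hat{\bs\alpha}_\lambda$ be the minimizer over $\bs a\in\mathbb R^n$ of
\begin{equation}\label{eq:crit}
\sum_{j=1}^n(Y_j-a_j)^2+n\lambda\sum_{j=2}^n|a_j-a_{j-1}|.
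\end{equation}
This is $n$ times the criterion of RBV, so $\lambda$ has the same meaning as in their paper.

\section{Theoretical results}\label{sec:theory}

Limits refer to $n\to\infty$. The proofs are in the appendices.

\subsection{Assumptions}

The conditions of RBV, in their numbering, are these:
\begin{enumerate}[label=(C\arabic*),leftmargin=1.2cm]
\item The filtration is right-continuous and complete.
\item $N_1,\ldots,N_n$ are independent and identically distributed.
\item Each $Z_i(\cdot,\bs\beta)$ is predictable, and $N_i$ has compensator $\int_0^tZ_i(s,\bs\beta)\haz(s)\,ds$.
\item For every $n$, both $\oZ(\cdot,\bs\beta)$ and $H$ are locally bounded.
\item With probability tending to $1$, $J(t,\bs\beta)=1$ for all $t\in\mathcal T$.
\item The variable $H_{\max}=\sup_{t\in\mathcal T}H(t)$ satisfies $\sup_n\ex H_{\max}^\nu<\infty$ for an integer $\nu>4$.
\item $\max_j|\Delta_j^\beta|=O_p(\rho_n)$, where $\rho_n=o(n^{-\xi})$ for some $\xi>0$.
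\end{enumerate}
We do not use (C2), and of (C6) we use only the consequence
\begin{enumerate}[leftmargin=1.2cm]
\item[(C6$'$)] $H_{\max}=O_p(1)$.
\end{enumerate}

\subsection{General results}

Let $n_k=\lceil n(\tau_k-\tau_{\min})\rceil$ for $1\le k\le K$, and put $n_0=1$ and $n_{K+1}=n+1$. We take $n$ so large that these indices are strictly increasing. The vector $\bs\alpha^*=(\haz_1,\ldots,\haz_n)^\top$ is constant on each block $B_k=\{n_k,\ldots,n_{k+1}-1\}$. Let $r_k=|B_k|$, let $B_{k(j)}$ be the block containing $j$, and define
\[ d_j=\min\{j+1-n_{k(j)},\,n_{k(j)+1}-j\},\qquad
D_j=\min\{|i-j|:1\le i\le n,\ i\notin B_{k(j)}\}, \]
with $D_j=n$ if $K=0$. The distance $d_j$ of RBV treats the two ends of the window like change points, whereas $D_j$ does not. Thus $d_j\le D_j\le n$.

\begin{theorem}\label{thm:main}
Assume \textnormal{(C1), (C3)--(C5), (C6$'$)} and \textnormal{(C7)}. Let $\kappa_n$ be any sequence with $\kappa_n/\max\{\log n,\sqrt n\rho_n\}\to\infty$. Then, with probability tending to $1$,
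\begin{equation}\label{eq:main}
|\hat\alpha_{\lambda,j}-\haz_j|\le\max\left\{\frac{\kappa_n}{\sqrt{D_j}},\ \frac{\kappa_n^2}{4n\lambda},\ \frac{2n\lambda}{r_{k(j)}}+\frac{2\kappa_n}{\sqrt{r_{k(j)}}}\right\}
\end{equation}
simultaneously for all $\lambda>0$ and all $j\in\{1,\ldots,n\}$.

In particular, under \textnormal{(C1)--(C7)} this holds with $d_j$ in place of $D_j$ and with $\kappa_n=c_n\max\{n^{2/\nu},\sqrt n\rho_n\}$, for any sequence $c_n\to\infty$.
\end{theorem}

The last sentence contains Theorem 4.1 of RBV with its original constants. Their other general results follow directly. Let $\hat{\mathcal S}_\lambda=\{t_j:2\le j\le n,\ \hat\alpha_{\lambda,j}\ne\hat\alpha_{\lambda,j-1}\}$ be the set of estimated change points.

\begin{theorem}\label{thm:cons}
In the situation of Theorem \ref{thm:main}, take $\lambda=\kappa_n/\sqrt n$. There is a constant $C$, depending only on $\haz$ and $\mathcal T$, such that the following hold with probability tending to $1$.
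\begin{enumerate}[label=\textnormal{(\roman*)}]
\item $n^{-1}\|\hat{\bs\alpha}_\lambda-\bs\alpha^*\|_2^2\le C\kappa_n^2\log(n)/n$.
\item If $\kappa_n=o(\sqrt n)$, every $\tau_k$ is within $C\kappa_n^2/n$ of a point of $\hat{\mathcal S}_\lambda$.
\item If $K\ge1$ and $\Delta_n>0$, every $t_j\in\hat{\mathcal S}_\lambda$ with $\min_k|t_j-\tau_k|\ge\Delta_n/n$ satisfies $|\hat\alpha_{\lambda,j}-\hat\alpha_{\lambda,j-1}|\le C\kappa_n/\sqrt{\Delta_n}$.
\end{enumerate}
\end{theorem}

Two remarks relate this to RBV.
\begin{enumerate}[label=(\alph*)]
\item Their $\kappa_n$ is $o(\sqrt n)$ because their $c_n$ diverges slowly. With this choice, (i)--(iii) give their Theorems 4.2--4.4. Part (ii) saves a factor $\log n$ and does not need the screening theorem of \citet{LSRT}, on which their proof relies.
\item Part (iii) includes estimated change points near the ends of the window. There $d_j$ is small although no true change point is close. This is why we work with $D_j$.
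\end{enumerate}

\subsection{Results for Settings A--D}\label{sec:settings}

Because moments of $H_{\max}$ are no longer required, one short argument covers all four examples. The hypotheses below are implied by those of each of Propositions 4.5--4.7 in RBV.

\begin{prop}\label{prop:settings}
Assume \textnormal{(C1), (C3)} and \eqref{eq:cox}. Suppose that, for positive constants $\pi_0$, $C_W$ and $C_\beta$,
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item the $R_i$ are i.i.d.\ and $\pr(R_i(t)=1\text{ for all }t\in\mathcal T)\ge\pi_0$;
\item $\|\bs W_i\|_\infty\le C_W$, $\|\bs\beta\|_1\le C_\beta$ and $\|\hat{\bs\beta}-\bs\beta\|_1=O_p(\sqrt{\log(n)/n})$.
\end{enumerate}
Then the conclusions of Theorems \ref{thm:main} and \ref{thm:cons} hold for any sequence $\kappa_n\ge5\log n$.
\end{prop}

For $\lambda=5\log(n)/\sqrt n$, the mean squared error is therefore $O_p(\log^3(n)/n)$, and each change point is located to within $O_p(\log^2(n)/n)$. The corresponding rates in RBV are $O_p(n^{-1+\xi})$ for a fixed, arbitrarily small $\xi>0$.

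{\small
\begin{thebibliography}{99}
\bibitem[Alaya et al.(2015)]{AGG}
Alaya, M.~Z., Ga\"iffas, S. and Guilloux, A. (2015). Learning the intensity of time events with change-points. arXiv:1507.00513.

\bibitem[Andersen et al.(1993)]{ABGK}
Andersen, P.~K., Borgan, \O., Gill, R.~D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.

\bibitem[Br\'emaud(1981)]{Bre}
Br\'emaud, P. (1981). \emph{Point Processes and Queues: Martingale Dynamics}. Springer.

\bibitem[Chan and Walther(2013)]{CW}
Chan, H.~P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statistica Sinica} \textbf{23}, 409--428.

\bibitem[Chatterjee(2024)]{Chat}
Chatterjee, S. (2024). Minmax trend filtering: generalizations of total variation denoising via a pointwise formula. arXiv:2410.03041.

\bibitem[Chatterjee and Ghoshal(2026)]{CG}
Chatterjee, S. and Ghoshal, D. (2026). Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287.

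\bibitem[Howard et al.(2020)]{HRMS}
Howard, S.~R., Ramdas, A., McAuliffe, J. and Sekhon, J. (2020). Time-uniform Chernoff bounds via nonnegative supermartingales. \emph{Probability Surveys} \textbf{17}, 257--317.

\bibitem[Lin et al.(2017)]{LSRT}
Lin, K., Sharpnack, J., Rinaldo, A. and Tibshirani, R.~J. (2017). A sharp error analysis for the fused lasso, with application to approximate changepoint screening. \emph{Advances in Neural Information Processing Systems} \textbf{30}.

\bibitem[Rosenbaum et al.(2024)]{RBV}
Rosenbaum, M., Beyersmann, J. and Vogt, M. (2024). Piecewise constant hazard estimation with the fused lasso. arXiv:2408.03602.

\bibitem[Tibshirani et al.(2005)]{Tib}
Tibshirani, R., Saunders, M., Rosset, S., Zhu, J. and Knight, K. (2005). Sparsity and smoothness via the fused lasso. \emph{Journal of the Royal Statistical Society B} \textbf{67}, 91--108.

\bibitem[van de Geer(1995)]{vdG}
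van de Geer, S. (1995). Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. \emph{Annals of Statistics} \textbf{23}, 1779--1801.

\bibitem[Wood(1999)]{Wood}
Wood, A.~T.~A. (1999). Rosenthal's inequality for point process martingales. \emph{Stochastic Processes and their Applications} \textbf{81}, 231--246.

\bibitem[Zhang(2019)]{Zhang}
Zhang, T. (2019). Element-wise estimation error of a total variation regularized estimator for change point detection. arXiv:1901.00914.

\bibitem[Zhang and Chatterjee(2023)]{ZC}
Zhang, T. and Chatterjee, S. (2023). Element-wise estimation error of generalized fused lasso. \emph{Bernoulli} \textbf{29}. arXiv:2203.04369.
\end{thebibliography}}

\newpage
\appendix
\begin{center}{\LARGE\textbf{Technical Appendices}}\end{center}

\section{Proof of main results}\label{app:A}

By an interval we mean a set $I=\{k,\ldots,\ell\}$ with $1\le k\le\ell\le n$. It corresponds to the time span $T_I=(t_{k-1},t_\ell]$, of length $|I|/n$. We measure the noise in the norm
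\[ \|\bs x\|_*=\max_I\frac1{\sqrt{|I|}}\Big|\sum_{j\in I}x_j\Big|,\qquad\bs x\in\mathbb R^n, \]
and abbreviate $\oZ(\cdot,\bs\beta)$ to $\oZ$. We quote one textbook fact: if $G$ is predictable and locally bounded, the pathwise integral $\int_0^tG\,d\oM$ is a local martingale \citep[Sections II.3 and II.4]{ABGK}.

\subsection*{Proof of Theorem \ref{thm:main}}

The first ingredient holds for every data vector. It is proved in Appendix \ref{app:B}.

\begin{prop}\label{prop:det}
Let $U=\|\bs u\|_*$. For all $\lambda>0$ and all $j$,
\begin{equation}\label{eq:det}
|\hat\alpha_{\lambda,j}-\haz_j|\le\max\left\{\frac U{\sqrt{D_j}},\ \frac{U^2}{2n\lambda},\ \frac{n\lambda}{r_{k(j)}}+\frac U{\sqrt{r_{k(j)}}}\right\}.
\end{equation}
\end{prop}

The second ingredient controls the martingale part of the noise.

\begin{prop}\label{prop:noise}
Under \textnormal{(C1), (C3), (C4)} and \textnormal{(C6$'$)}, we have $\|\bs\eta\|_*\le2\log n+O_p(1)$.
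\end{prop}

\begin{proof}
For a locally bounded predictable process $g$, put
\[ L_g(t)=\exp\Big(\int_0^tg\,d\oN-\int_0^t(e^g-1)\oZ\haz\,ds\Big). \]
At a jump of $\oN$, this process is multiplied by $e^g$. Between jumps, it is absolutely continuous with derivative $-L_g(e^g-1)\oZ\haz$. Hence
\[ L_g(t)=1+\int_0^tL_g(s-)(e^{g(s)}-1)\,d\oM(s). \]
The integrand is predictable and locally bounded, since $L_g(s-)$ is the left limit of an adapted process with c\`adl\`ag paths starting at $1$. So $L_g$ is a positive local martingale, and Fatou's lemma gives $\ex L_g(\tau)\le1$.

Now take $g=\pm|I|^{-1/2}H\ind_{T_I}$ for an interval $I$. Then
\[ \pm\frac1{\sqrt{|I|}}\sum_{j\in I}\eta_j=\int_0^\tau g\,d\oM
=\log L_g(\tau)+\int_{T_I}(e^g-1-g)\oZ\haz\,ds. \]
We have $e^x-1-x\le x^2e^{|x|}$, $|g|\le H_{\max}$ and $H^2\oZ=nH$. The last integrand is thus at most $(n/|I|)\,\amax H_{\max}e^{H_{\max}}$, while $T_I$ has length $|I|/n$. Let $Q$ be the sum of $L_g(\tau)$ over all $n(n+1)$ choices of interval and sign. We obtain the pathwise bound
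\[ \|\bs\eta\|_*\le\log Q+\amax H_{\max}e^{H_{\max}}. \]
Since $\ex Q\le n(n+1)$, Markov's inequality gives $Q=O_p(n^2)$. The second term is $O_p(1)$ by (C6$'$).
\end{proof}

It remains to add the other three terms of \eqref{eq:reg}. We have $|\Delta_j^\alpha|\le\amax$, and $\Delta_j^\alpha=0$ unless $(t_{j-1},t_j]$ contains a change point. Hence $\|\bs\Delta^\alpha\|_*\le K\amax$. By (C5), $\bs\Delta^J=0$ with probability tending to $1$. Therefore
\begin{equation}\label{eq:U}
U\le2\log n+O_p(1)+\|\bs\Delta^\beta\|_*.
\end{equation}
By (C7), $\|\bs\Delta^\beta\|_*\le\sqrt n\max_j|\Delta_j^\beta|=O_p(\sqrt n\rho_n)$. So the event $E_n=\{U\le\kappa_n/2\}$ has probability tending to $1$. On $E_n$, each of the three terms in \eqref{eq:det} is at most the corresponding term in \eqref{eq:main}. The last sentence of the theorem follows because $d_j\le D_j$ and $\log n=O(n^{2/\nu})$. \qed

\subsection*{Proof of Theorem \ref{thm:cons}}

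We work on $E_n$ and let $n$ be large. There is a constant $c>0$ with $r_k\ge cn$ for all $k$. For $\lambda=\kappa_n/\sqrt n$, the last two terms of \eqref{eq:main} are then $O(\kappa_n/\sqrt n)$. As $D_j\le n$, there is a constant $C_0$ with
\begin{equation}\label{eq:env}
|\hat\alpha_{\lambda,j}-\haz_j|\le C_0\kappa_n/\sqrt{D_j}\qquad\text{for all }j.
\end{equation}

(i) Square \eqref{eq:env} and use $\sum_jD_j^{-1}\le\sum_jd_j^{-1}\le2(K+1)(1+\log n)$.

(ii) Let $\delta>0$ be the smallest jump size of $\haz$, and put $m=\lfloor(2C_0\kappa_n/\delta)^2\rfloor+1$. Since $m=o(n)$, we have $D_j=m$ at $j=n_k-m$ and at $j=n_k+m-1$. At these two indices the errors are below $\delta/2$, while the true values differ by at least $\delta$. The fitted values therefore differ, and some $t_j\in\hat{\mathcal S}_\lambda$ has $|j-n_k|\le m-1$. For this point, $|t_j-\tau_k|\le m/n\le C\kappa_n^2/n$.

(iii) We claim that $|\hat\alpha_{\lambda,j}-\hat\alpha_{\lambda,j-1}|\le3C_0\kappa_n/\sqrt{D_j}$ for all $j\ge2$. If $j-1$ and $j$ lie in the same block, this follows from \eqref{eq:env} and $D_{j-1}\ge\max\{D_j-1,1\}\ge D_j/2$. Otherwise $D_{j-1}=D_j=1$, and the jump is at most $\amax+2C_0\kappa_n\le3C_0\kappa_n$. Finally, if $i\notin B_{k(j)}$, the closed segment between $t_i$ and $t_j$ contains a change point. Thus $D_j\ge n\min_k|t_j-\tau_k|\ge\Delta_n$ for the points in question. \qed

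\subsection*{Proof of Proposition \ref{prop:settings}}

All weights $\exp(\bs\beta^\top\bs W_i)$ lie between $e^{-C_\beta C_W}$ and $e^{C_\beta C_W}$, which gives (C4). By Chebyshev's inequality, with probability tending to $1$ at least $n\pi_0/2$ subjects are at risk throughout $\mathcal T$. This gives (C5) and (C6$'$). Hence Proposition \ref{prop:noise} and \eqref{eq:U} apply.

Put $\zeta=C_W\|\hat{\bs\beta}-\bs\beta\|_1$. Replacing $\bs\beta$ by $\hat{\bs\beta}$ multiplies each weight by a factor in $[e^{-\zeta},e^\zeta]$, so $|\hat H-H|\le(e^\zeta-1)H$. For every interval $I$, it follows that
\[ \Big|\sum_{j\in I}\Delta_j^\beta\Big|\le(e^\zeta-1)\int_{T_I}H\,d\oN
\le(e^\zeta-1)\Big(|I|\amax+\sum_{j\in I}\eta_j\Big). \]
Consequently $\|\bs\Delta^\beta\|_*\le(e^\zeta-1)(\sqrt n\,\amax+\|\bs\eta\|_*)=O_p(\sqrt{\log n})$. By \eqref{eq:U}, $\pr(E_n)\to1$ whenever $\kappa_n\ge5\log n$. The conclusions of both theorems were shown to hold on $E_n$. \qed

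\section{Proof of auxiliary results}\label{app:B}

\subsection*{Proof of Proposition \ref{prop:det}}

As in \citet{ZC}, we lower the fit on one component of a level set. Write $e_i=\hat\alpha_{\lambda,i}-\haz_i$ and $B=B_{k(j)}$, and let $h$ be the right-hand side of \eqref{eq:det}. Changing the signs of $\bs Y$ and $\bs\alpha^*$ changes the sign of $\bs e$ and leaves $h$ fixed, so it suffices to rule out $e_j>h$.

Suppose that $e_j>h$. Let $I$ be the largest interval with $j\in I\subseteq B$ on which $e_i>h$, and put $m=|I|$. Subtract $\varepsilon=\min_{i\in I}e_i-h>0$ from the entries of $\hat{\bs\alpha}_\lambda$ in $I$. The sum of squares in \eqref{eq:crit} changes by
\[ 2\varepsilon\sum_{i\in I}(u_i-e_i+\varepsilon/2)<2\varepsilon(U\sqrt m-mh). \]
In the penalty, only the differences between $I$ and its at most two neighbouring indices change. Say that $p$ of these neighbours lie in $B$ and $q$ lie outside $B$. A neighbour $i\in B$ has $e_i\le h$ and the same true value as the points of $I$, so there the absolute difference falls by exactly $\varepsilon$. At any other neighbour it rises by at most $\varepsilon$. As $\hat{\bs\alpha}_\lambda$ minimizes \eqref{eq:crit}, the total change is non-negative, and so
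\[ h<\frac U{\sqrt m}+(q-p)\frac{n\lambda}{2m}. \]
Each possibility contradicts the definition of $h$:
\begin{itemize}
\item If $p=q=1$, an index outside $B$ is within distance $m$ of $j$. Then $m\ge D_j$ and $h<U/\sqrt{D_j}$.
\item If $p\ge1$ and $q=0$, then $h<\max_x\{Ux-n\lambda x^2/2\}=U^2/(2n\lambda)$.
\item If $p=0$, then $I=B$ and $h<U/\sqrt{r_{k(j)}}+n\lambda/r_{k(j)}$. \qed
\end{itemize}

\end{document}
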